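\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\sR}{\mathsf R}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cut}{cut}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\title[Short-time behavior in an optimal design problem]
{Short-time behavior in an optimal design problem\\
governed by the heat equation with constant data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

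\begin{abstract}
This paper deals with the distribution of two conductors that minimizes the
time-averaged thermal compliance under a volume constraint. The state solves the
heat equation in dimension $N\ge2$ with a constant positive source and a constant
nonnegative initial temperature. The problem is solved asymptotically for short
time horizons $T$, at any fixed contrast, for every volume fraction in a smooth
convex domain and for small fractions of the good conductor in any smooth domain.
The optimal value exceeds the energy of the pure good conductor by an
exponentially small amount, whose leading term is computed. All asymptotically
optimal designs lie within $O(T)$ in $L^1$ of a boundary coating of constant
thickness. The coating ends in a mixing layer with an explicit parabolic profile,
whose position depends on the curvature. The main obstacle is that the energy is
not monotone in the conductivity. Indeed, balls are shown to be the only bounded
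Lipschitz domains in which no two-material design, at any horizon and any
contrast, has less energy than the pure good conductor.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and let
$0<\alpha<\beta$. To a density $\theta\in L^\infty(\Omega;[0,1])$ we associate
the matrix $\kappa[\theta]=(\alpha+(\beta-\alpha)\theta)\I$. A characteristic
function $\theta=\chi$ describes a body made of two materials, and
$\theta\equiv1$ describes the pure good conductor. The temperature $u$ is the
weak solution to
\begin{equation}\label{eq:heat}
\partial_tu-\dv(\kappa[\theta]\nabla u)=f\ \text{ in }\Omega\times(0,T),\qquad
u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0 .
\end{equation}
\emph{Throughout the paper, $f>0$ and $u_0\ge0$ are constants.} The energy of the
design is
\[
\E_T(\theta)=\frac1T\int_0^T\!\!\int_\Omega fu\dd x\dd t ,
\]
and we write $\E_T[A]$ when $\kappa[\theta]$ is replaced by a symmetric matrix
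field $A$. For $\gamma\in(0,1)$, let $\Theta$ be the set of densities with
integral $\gamma|\Omega|$, and let $\mathcal{CD}$ be the set of characteristic
functions in $\Theta$. The classical design problem is
\begin{equation}\tag{CDP}
\inf_{\chi\in\mathcal{CD}}\E_T(\chi).
\end{equation}

\subsection{Known results}
Problems such as (CDP) are relaxed by means of $H$-convergence \cite{MT,A02}; for
the heat equation see \cite{MPP08}. In the elliptic case the compliance is a
supremum of decreasing affine functions of the conductivity. Hence the relaxed
problem reduces to a convex problem for the density, and global minimizers can be
identified. No such structure is known for \eqref{eq:heat}.

The asymptotic theory of parabolic design has accordingly relied on the elliptic
problem, through the limit $T\to+\infty$. Allaire, M\"unch and Periago
\cite{AMP10} proved, for the dissipated energy, that relaxed optimal designs
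approach stationary ones; see also \cite{TZZ18}. Matsushima and Oka \cite{MO}
approximated (CDP) by minimizing
\begin{equation}\label{eq:levelset}
\E_T(\phi_+^m)+\frac\e2\int_\Omega|\nabla\phi|^2\dd x
\quad\text{over }\phi\in H^1(\Omega;[-1,1])\text{ with }\phi_+\in\Theta,
\end{equation}
and obtained the long-time limit of this level set problem. They stress two
difficulties: constructing designs with almost no intermediate set, and proving
that a design is globally optimal. Their analysis of the limit $\e\to0$ at fixed
$T$ concerns constant data. It is based on the assertion that $\E_T[A]$ decreases
when $A$ increases.

Short-time asymptotics are classical for a \emph{fixed} medium; see
\cite{V67,BL94}, and \cite{BGR16} for two materials. They do not apply to (CDP).
The competitors may oscillate on every scale, and the energies to be compared
differ by less than any power of $T$. Balls have been characterized through
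stationary isothermic surfaces \cite{MS02} and through criticality of the heat
content under deformations of the domain \cite{S20}. To our knowledge, neither the
short-time limit of (CDP) nor the class of domains in which the pure good conductor
is always optimal has been determined.

\subsection{Main results}
This paper identifies the globally optimal designs as $T\to0_+$. We first fix the
geometric notation. Let $d=\dist(\cdot,\partial\Omega)$ and define $\delta>0$ by
\[
|[d<\delta]|=\gamma|\Omega| .
\]
Suppose that $\partial\Omega$ is smooth. A point of $\Omega$ is \emph{critical}
if it belongs to the convex hull of its nearest boundary points. Let $d_*>0$ be
the least value of $d$ at a critical point. If $\Omega$ is convex, then $d$ is
concave and $d_*=\max d$. Thus the condition
\begin{equation}\label{eq:hyp}
\delta<d_*
\end{equation}
holds for every $\gamma\in(0,1)$ if $\Omega$ is convex, and for small $\gamma$ in
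general.

Let $\nu$ be the inner unit normal, let $\varkappa_i$ be the principal curvatures
(positive for a ball), and let $\cut(y)=\max\{t\colon d(y+s\nu(y))=s \text{ for }
0\le s\le t\}$ for $y\in\partial\Omega$. Put
\begin{gather*}
S=\{y\in\partial\Omega\colon\cut(y)>\delta\},\qquad
\J(y)=\prod_{i=1}^{N-1}(1-\delta\varkappa_i(y)),\\
P=\int_S\J\dd S,\qquad
\overline\J=\exp\Big(\frac1P\int_S\J\log\J\dd S\Big).
\end{gather*}
The materials enter through
\[
q=\sqrt{\alpha/\beta},\qquad p=\sqrt{2-q^2},\qquad
\ell_0=\frac{2(2+pq)}{3(p+q)} .
\]
The profile and the position of the mixing layer will be
\[
\vartheta(\zeta)=
\begin{cases}
1,&\zeta\le-p,\\
\dfrac{\zeta^2-q^2}{p^2-q^2},&-p<\zeta<-q,\\
0,&\zeta\ge-q,
\end{cases}
\qquad\quad
\ell(y)=\ell_0+\frac12\log\frac{\overline\J}{\J(y)} ,
\]
and the energy scale will be
\[
\mathcal A(T)=\frac{(\beta T)^{5/2}}{\sqrt\pi\,\delta^4}
\Big(fu_0+\frac{\beta f^2T^2}{\delta^2}\Big)e^{-\delta^2/(\beta T)} .
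\]
The main result is the following. The volume constraint appears only in (iii).

\begin{thm}\label{T:main}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $f>0$
and $u_0\ge0$ be constants. Then {\rm(i)--(iii)} hold\/{\rm:}
\begin{itemize}
\item[\rm(i)] {\rm(}Characterization of balls{\rm).}
If $\Omega$ is a ball, then $\E_T[A]\ge\E_T(1)$ for every $T>0$ and every
measurable symmetric $A$ with $\alpha\I\le A\le\beta\I$. If $\Omega$ is not a
ball and $\beta$ is given, then for every sufficiently large $T$ there is
$\alpha_T>0$ such that, for each $\alpha\in(0,\alpha_T)$, some characteristic
function $\chi$ satisfies $\E_T(\chi)<\E_T(1)$.

\item[\rm(ii)] {\rm(}Positivity for short times{\rm).}
Let $\partial\Omega$ be smooth and $0<\delta_1<d_*$. There are $T_0,c,C>0$ such
that, for every $T\le T_0$ and every density $\theta\not\equiv1$ with $\theta=1$
on $[d>\delta_1]$,
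\[
0<c\,\langle\E_T'(1),\theta-1\rangle\le\E_T(\theta)-\E_T(1)
\le C\,\langle\E_T'(1),\theta-1\rangle .
\]

\item[\rm(iii)] {\rm(}Optimal designs for short times{\rm).}
Let $\partial\Omega$ be smooth and assume \eqref{eq:hyp}. Then
\begin{equation}\label{eq:value}
\lim_{T\to0_+}\frac{\inf_{\mathcal{CD}}\E_T-\E_T(1)}{\mathcal A(T)}
=Y^*:=\frac{2P}{\overline\J}\,\frac{p-1}{p+1}\,e^{2(p-\ell_0)},
\end{equation}
and the same is true with $\Theta$ in place of $\mathcal{CD}$. Moreover, if
$\theta_T\in\Theta$ and $(\E_T(\theta_T)-\E_T(1))/\mathcal A(T)\to Y^*$, then
\begin{gather}
\|\theta_T-\chi_{[d<\delta]}\|_{L^1(\Omega)}=O(T),\label{eq:L1}\\
\theta_T\Big(y+\Big(\delta+\frac{\beta T}\delta\xi\Big)\nu(y)\Big)
\to\vartheta(\xi-\ell(y))\label{eq:profile}
\end{gather}
weakly-$\ast$ in $L^\infty$ of every compact set of points $(y,\xi)\in S\times\R$.
\end{itemize}
\end{thm}

\begin{rmk}[Consequences and scope]\rm
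\leavevmode
\begin{itemize}
\item[(i)] (Optimal shapes) By (iii), the good conductor forms a coating of
thickness $\delta$, ending in a layer of width $(p-q)\beta T/\delta$. Since
$0<\vartheta<1$ there, asymptotically optimal two-material designs have to
oscillate in this layer. A minimizer of the relaxed problem is a limit of classical
designs, so by a diagonal argument its density also satisfies \eqref{eq:L1} and
\eqref{eq:profile}.

\item[(ii)] (Level set approximation) The set $\Theta\cap H^1(\Omega)$ is
$L^1$-dense in $\Theta$. Hence, for $m=1$, the minimum in \eqref{eq:levelset}
tends to $\inf_\Theta\E_T$ as $\e\to0$. Under the assumptions of (iii), if
$\e=\e(T)$ is small enough, the optimal $\phi_+$ therefore reproduce the value
\eqref{eq:value} of (CDP) and satisfy \eqref{eq:L1} and \eqref{eq:profile}.
Neither existence nor regularity of an optimal density is assumed.

\item[(iii)] (Sign of the sensitivity) According to \cite[(4.4)]{MO}, the
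derivative of $A\mapsto\E_T[A]$ is nonpositive in positive definite directions.
Section~\ref{S:2} shows that this fails at $A=\beta\I$ for all large $T$, unless
$\Omega$ is a ball. The orthogonality of the gradients of eigenfunctions used
there holds for the weight $A$, but not for an arbitrary weight. We do not use
that inequality or its consequences.

\item[(iv)] (Restrictions) Assertions (ii) and (iii) do not cover domains with
corners, or coatings that reach a critical point of $d$, such as the middle of a
narrow neck. These cases remain open.
\end{itemize}
\end{rmk}

\subsection{Structure of the paper}
Section~\ref{S:2} proves (i). The inequality for balls combines the finite speed
of waves, used as in \cite{CGT82}, with an explicit identity for the resolvent. The
identity is modeled on the interpolating minorants of \cite{CK07,CLV13,CL14}.
Section~\ref{S:3} proves (ii) through an estimate that is uniform over all
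measurable designs. The energy is almost additive over thin layers parallel to the
boundary. A layer at depth $d\gg\sqrt T$ behaves like an elliptic problem with its
own Laplace parameter $d^2/(\beta T^2)$, and is therefore monotone. The layer next
to the boundary has no such description, and it is treated by the wave argument.
Section~\ref{S:4} proves (iii) by reduction to a convex problem on a line.
Section~\ref{S:5} gives an example, and the appendix contains the estimates for
the pure conductor.

\section{Proof of (i) in Theorem \ref{T:main}}\label{S:2}
Let $L_A=-\dv(A\nabla\cdot)$ with the Dirichlet condition, and let
$Q_A(t)=\int_\Omega e^{-tL_A}1\dd x$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\E_T[A]=\frac1T\int_0^T\big(fu_0+f^2(T-t)\big)Q_A(t)\dd t .
\end{equation}
In this section we rescale time so that $\beta=1$. A hat denotes the Laplace
transform in $t$.

\subsection{Balls}
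If $A\le\I$, then $\cos(t\sqrt{L_A})$ enlarges supports by at most $|t|$, also
for measurable $A$ (see \cite{CGT82,S04}). The integral of a wave starting from
rest is constant as long as its support stays away from $\partial\Omega$. By
duality, $\cos(t\sqrt{L_A})1=1$ a.e.~in $[d>|t|]$. Consequently,
\begin{equation}\label{eq:speed}
G(\sqrt{L_A})1=G(0)\quad\text{a.e.~in }[d>t]
\end{equation}
for every even entire function $G$ of exponential type at most $t$ that is
bounded on $\R$. To see this, apply the Paley--Wiener theorem to
$G(k)(\sin\eta k)^2/(\eta k)^2$ and let $\eta\to0$.

By scaling, let $\Omega=B_1$. Put $r=|x|$ and $w=r^{N-1}$. Define $F(r,\lambda)$
and $g(r,\lambda)$ by
\[
F'=\lambda wg,\qquad g'=-F/w,\qquad F(1,\lambda)=1,\qquad g(1,\lambda)=0 .
\]
For $\lambda\ge0$ we have $(F^2+\lambda w^2g^2)'=2\lambda ww'g^2\ge0$. Hence
$F^2+\lambda w^2g^2\le1$, and the limit $F(0,\lambda)$ exists. Gronwall's
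inequality for the pair $(F,kwg)$ shows that $k\mapsto F(r,k^2)$ has exponential
type at most $1-r$. Since $F(r,0)=1$, we obtain from \eqref{eq:speed}
\[
D(r):=\|F(r,L_A)1\|_{L^2}^2-|B_r|\ge0 .
\]
If $\lambda$ is a radial Dirichlet eigenvalue of $-\Delta$, then $g$ is the
eigenfunction and $\int_{B_r}g=F(r,\lambda)\int_{B_1}g$. Therefore
\begin{equation}\label{eq:equality}
F(r,L_\I)1=\chi_{B_r},\qquad F(0,L_\I)1=0 .
\end{equation}
Let $z(r,t)=1-e^{-tL_\I}1$. By the maximum principle, $z$ is nonnegative and
nondecreasing in both $r$ and $t$.

\begin{lem}\label{L:ball}
If $\alpha\I\le A\le\I$, then for every $T>0$
\[
\int_0^T(Q_A-Q_\I)\dd t\ge
2\int_0^1D(r)\int_0^T\partial_rz(r,t)\,z(r,T-t)\dd t\dd r\ge0 .
\]
\end{lem}

\begin{proof}
For $s>0$ the function $v=s\hat z(\cdot,s)$ satisfies $(wv')'=swv$, $v(1)=1$ and
$v'(0)=0$. For $\lambda>0$ set
\[
\mathcal Q=\frac{(vF+wv'g)^2}{\lambda+s}
+\frac{v'^2F^2-2swvv'gF+(\lambda-s)w^2v'^2g^2}{s^2}.
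\]
We have $(vF+wv'g)'=(\lambda+s)wvg$. In $\mathcal Q'$ the terms containing $gF$
and $g^2$ cancel, and what remains is $\mathcal Q'=2s^{-2}v'(v''+sv)F^2$. Since
$wg$ is bounded, integration over $(0,1)$ yields
\begin{equation}\label{eq:identity}
\frac1{\lambda+s}=-\frac{v'(1)^2}{s^2}
+\int_0^1\frac{2v'(v''+sv)}{s^2}F(r,\lambda)^2\dd r
+\frac{v(0)^2F(0,\lambda)^2}{\lambda+s}.
\end{equation}
Let $\mu_A$ be the spectral measure of $L_A$ at the vector $1$. Its mass is
$|\Omega|$ for every $A$. Integrating \eqref{eq:identity} against $\mu_A-\mu_\I$
and using \eqref{eq:equality}, we find
\[
\frac{\hat Q_A(s)-\hat Q_\I(s)}s
=2\int_0^1\frac{v'}s\,\frac{v''+sv}{s^2}\,D(r)\dd r
+\frac{v(0)}s\,v(0)\int\frac{F(0,\lambda)^2}{\lambda+s}\dd\mu_A(\lambda).
\]
The three factors of the last term are Laplace transforms of nonnegative
functions; the first two come from $z(0,\cdot)$ and $\partial_tz(0,\cdot)$. Also,
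$v'/s$ is the transform of $\partial_rz\ge0$. Finally, $v''+sv=2sv-(N-1)v'/r$, so
$(v''+sv)/s^2$ is the transform of
\[
2z(r,t)-\frac{N-1}{r^N}\int_0^rz(r',t)\,r'^{N-1}\dd r'
\ge\Big(2-\frac{N-1}N\Big)z(r,t)\ge z(r,t).
\]
The lemma follows from the uniqueness of the Laplace transform.
\end{proof}

Since $\int_0^T(T-t)Q_A(t)\dd t=\int_0^T\int_0^tQ_A$, Lemma~\ref{L:ball} and
\eqref{eq:duhamel} prove the first half of (i).

\subsection{Other domains}
We use the following result of Murat and Tartar, here and in Section~\ref{S:4}
(see \cite{MT} and \cite[Chapters 1--3]{A02}).
\begin{itemize}
\item[(H)] Let $\theta$ be a density and $e$ a measurable unit vector field. Let
$A$ have the eigenvalue $(\theta/\beta+(1-\theta)/\alpha)^{-1}$ on $e$ and the
eigenvalue $\alpha+(\beta-\alpha)\theta$ on $e^\perp$. Then there are
characteristic functions $\chi_j$, with $\int\chi_j=\int\theta$, such that
$\chi_j\to\theta$ weakly-$\ast$ and $\kappa[\chi_j]$ $H$-converges to $A$. In
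particular, the resolvents converge strongly in $L^2$ and
$\E_T(\chi_j)\to\E_T[A]$.
\end{itemize}

Let $\psi_1=L_\I^{-1}1$, $\psi_2=L_\I^{-1}\psi_1$ and
$\Psi(t)=\psi_1-e^{-tL_\I}\psi_1$. At $A=\I$, the state is
$u=u_0e^{-tL_\I}1+f\Psi$, and the adjoint state for $T\E_T$ is $f\Psi(T-t)$. Thus
the derivative of $T\E_T$ in a direction $A'$ is $-\int_\Omega A':M_T\dd x$, where
the symmetric matrix $M_T$ is given by
\begin{align}
M_T(x)e\cdot e&=f\int_0^T\partial_eu(x,t)\,\partial_e\Psi(x,T-t)\dd t\notag\\
&=(f^2T+fu_0)(\partial_e\psi_1)^2-2f^2\,\partial_e\psi_1\,\partial_e\psi_2
+O(\exp(-cT)).\label{eq:M}
\end{align}
The error is locally uniform in $(x,e)\in\Omega\times\R^N$.

We claim that, if $\Omega$ is not a ball, there is a pair $(x_0,e_0)$ at which
$\partial_e\psi_1=0$, $\partial_e\psi_2\ne0$, and the differential of
$(x,e)\mapsto\partial_e\psi_1(x)$ is nonzero. This is clear if $\nabla\psi_1$ and
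$\nabla\psi_2$ are linearly independent somewhere.

Suppose that they are dependent everywhere. Near a point where $\nabla\psi_1\ne0$,
we can write $\psi_2=\Phi(\psi_1)$, and then
$\Phi'(\psi_1)-\Phi''(\psi_1)|\nabla\psi_1|^2=\psi_1$. This excludes
$\Phi''\equiv0$. Hence, on some open set, both $|\nabla\psi_1|$ and $\Delta\psi_1$
are functions of $\psi_1$. By the theorem of Levi-Civita and Segre (see
\cite[Chapter 3]{CR15}), the level sets are locally pieces of parallel hyperplanes,
coaxial cylinders or concentric spheres. In the first two cases a directional
derivative of $\psi_1$ vanishes on an open set, and hence on $\Omega$ by
analyticity. This is impossible for $0\ne\psi_1\in H^1_0(\Omega)$. In the third
case, analyticity shows that $\psi_1$ is the restriction of a radial solution of
$-\Delta\psi=1$. Since $\psi_1$ vanishes on the Lipschitz boundary, $\Omega$ is a
ball or an annulus.

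In an annulus, let $r_0$ be the radius at which $\psi_1'=0$. Then
$\psi_1''(r_0)=-1$, and it remains to exclude $\psi_2'(r_0)=0$. Set
\[
\varphi=\psi_1(r_0)-\psi_1,\qquad
\Xi=\psi_2+\psi_1(r_0)\varphi-\varphi^2/6 .
\]
Then $3\Delta\Xi=2\varphi-\varphi'^2$. This function vanishes at $r_0$ and has the
derivative $2(N-1)\varphi'^2/r$, so it has the sign of $r-r_0$. If
$\psi_2'(r_0)=0$, then $\Xi'(r_0)=0$, and hence $\Xi'>0$ for $r\ne r_0$. But $\Xi$
takes the same value on both boundary spheres. The claim is proved.

For large $T$, the implicit function theorem gives $(x_T,e_T)\to(x_0,e_0)$ at which
$\partial_e\psi_1=\partial_e\psi_2/T$. By \eqref{eq:M},
\[
M_T(x_T)e_T\cdot e_T=-f^2(\partial_{e_T}\psi_2(x_T))^2/T+O(T^{-2})<0 .
\]
Fix such a $T$, a unit vector $e$ and a ball $B\Subset\Omega$ on which
$M_Te\cdot e<0$. Let $A_\eta$ be the matrix in (H) for $\theta=1-\eta\chi_B$. Then
\[
\frac{\mathrm d}{\mathrm d\eta}T\E_T[A_\eta]\Big|_{\eta=0}
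=(1-\alpha)\int_B\big(\operatorname{tr}M_T+(\alpha^{-1}-1)M_Te\cdot e\big)\dd x .
\]
As $M_T$ does not depend on $\alpha$, this is negative for all small $\alpha$.
Then $\E_T[A_\eta]<\E_T(1)$ for small $\eta>0$, and (H) completes the proof of (i).

\section{Proof of (ii) in Theorem \ref{T:main}}\label{S:3}
From now on $\partial\Omega$ is smooth and $\delta_1<d_*$ is fixed. Put
\[
h=\sqrt{\beta T},\qquad\Omega_h=h^{-1}\Omega,\qquad\rho(x)=d(hx)/h .
\]
We describe a design on $\Omega_h$ by $V(x)=(1-q^2)(1-\theta(hx))$ and $a=1-V$.
By \eqref{eq:duhamel},
\begin{equation}\label{eq:scale}
\begin{split}
\E_T(\theta)-\E_T(1)&=h^N\big(fu_0\,\cG_1(V)+f^2T\,\cG_2(V)\big),\\
\cG_n(V)&:=\int_0^1(1-t)^{n-1}(Q_a-Q_1)(t)\dd t,
\end{split}
\end{equation}
where $L_a$ and $Q_a$ now refer to $\Omega_h$. We fix $n\in\{1,2\}$ and write
$\cG=\cG_n$. The parameter $h$ is small, and the constants $c,C$ never depend on
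$h$ or $V$.

\subsection{A contour integral}
Let $\Sigma=\{k=\sigma+i\tau\colon\sigma\ge1,\ |\tau|\le2\sigma\}$, and let
$\Gamma=\{|\tau|/2+i\tau\colon\tau\in\R\}$ be oriented upward. For $k\in\Sigma$,
let $v_k^V\in1+H^1_0(\Omega_h)$ solve $k^2v=\dv(a\nabla v)$. Put $v_k=v_k^0$ and
\[
Y_V(k)=k^2\int_{\Omega_h}(v_k-v_k^V)\dd x=k^4(\hat Q_a-\hat Q_1)(k^2).
\]
Laplace inversion gives, for every $k_1\ge1$,
\begin{equation}\label{eq:contour}
\cG(V)=\frac1{\pi i}\int_{k_1+\Gamma}e^{k^2}k^{-2n-3}\,Y_V(k)\dd k .
\end{equation}
Write $\nabla^*=-\dv$, and let $(\cdot,\cdot)$ be the \emph{bilinear} $L^2$
pairing. On vector fields define
\begin{align*}
\sS_k&=V^{1/2}\nabla(k^2+L_1)^{-1}\nabla^*V^{1/2},\\
\sR_k&=I+V^{1/2}\nabla(k^2+L_a)^{-1}\nabla^*V^{1/2}=(I-\sS_k)^{-1}.
\end{align*}
We have $(k^2+L_1)(v_k^V-v_k)=\nabla^*(V\nabla v_k^V)$. Testing with $v_k-1$ gives
\begin{equation}\label{eq:Y}
Y_V(k)=(V\nabla v_k,\nabla v_k^V)
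=(V^{1/2}\nabla v_k,\sR_kV^{1/2}\nabla v_k).
\end{equation}
For real $k$ it follows that $\sR_k\ge I$ and
\begin{equation}\label{eq:max}
Y_V(k)=\max_{\phi\in H^1_0(\Omega_h)}\int_{\Omega_h}
\big(V|\nabla v_k+\nabla\phi|^2-|\nabla\phi|^2-k^2\phi^2\big)\dd x .
\end{equation}

The next lemma is a weighted estimate of Agmon type \cite{Ag82}. It matters below
that the rate $3/4$ is larger than $1/2$.

\begin{lem}\label{L:decay}
For $k=\sigma+i\tau\in\Sigma$ and measurable $E,F\subset\Omega_h$,
\[
\|\chi_E\sR_k\chi_F\|+\|\chi_E\sS_k\chi_F\|\le Ce^{-\frac34\sigma\dist(E,F)} .
\]
\end{lem}

\begin{proof}
Let $(k^2+L_a)\phi=\nabla^*X$, where $X$ vanishes outside $F$. Put
$\psi=\frac34\sigma\dist(\cdot,F)$ and $\tilde\phi=e^\psi\phi$, and let
$A^2=\int a|\nabla\tilde\phi|^2$ and $B^2=\int|\tilde\phi|^2$. Test the equation
with $e^{2\psi}\bar\phi$, multiply by $\bar k/\sigma$ and take the real part. Since
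$a\le1$, the left-hand side is at least
\[
A^2-\tfrac9{16}\sigma^2B^2-\tfrac32|\tau|AB+|k|^2B^2\ge\tfrac14(A^2+|k|^2B^2).
\]
The right-hand side is at most $C\|X\|(A+|k|B)$. Therefore
\begin{equation}\label{eq:agmon}
\|e^\psi\nabla\phi\|+|k|\,\|e^\psi\phi\|\le C\|X\| .
\end{equation}
This applies to $a\equiv1$ as well, and the lemma follows.
\end{proof}

Let $Z$ and $b$ be the amplitude and the mean direction defined in
\eqref{eq:Zb}. They do not depend on the design, and
$c\le Z\le C(1+\rho)^{N-1}$. We measure the poor conductor by
\[
\M(V)=\int_{\Omega_h}VW\dd x,\qquad W=(1+\rho)^{-2n-1}Z^2e^{-\rho^2},
\]
and put $\M^\sharp(V)=\M(V\chi_{[h\rho>\delta_1]})$. The integrand in
\eqref{eq:contour} equals $(g_k,\sR_kg_k)$ with
$g_k=e^{k^2/2}k^{-n-3/2}V^{1/2}\nabla v_k$. Lemma~\ref{L:pure}(a) and the
inequality $(1+\rho)/|k|\le2+|k-\rho|$ give
\begin{equation}\label{eq:g}
|g_k|\le C\sqrt{VW}\exp\big(\tfrac12\re(k-\rho)^2+C|k-\rho|\big).
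\end{equation}

\subsection{Decomposition into layers}
For large $K$ put $\eta=K^{-1/2}$. Given $t\in[0,\eta]$, cut $\Omega_h$ at the
depths $\rho=K+t+l\eta$, $l\ge0$. This produces the cells
\[
C_0=[\rho<K+t],\qquad C_l=[K+t+(l-1)\eta\le\rho<K+t+l\eta]\quad(l\ge1),
\]
and the designs $V_l=V\chi_{C_l}$. By $\omega(K)$ we denote quantities that tend
to zero as $K\to+\infty$ and do not depend on $h$ or $V$.

\begin{lem}\label{L:add}
Every design satisfies $|\cG(V)|\le C\M(V)$ and
\[
\frac1\eta\int_0^\eta\Big|\cG(V)-\sum_{l\ge0}\cG(V_l)\Big|\dd t\le\omega(K)\M(V).
\]
\end{lem}

\begin{proof}
For integers $j\ge1$, let $g_k^j$ be the restriction of $g_k$ to $[j-1\le\rho<j]$,
and let $\M_j$ be the integral of $VW$ over this set. Each of the finitely many
nonzero terms $(g_k^j,\sR_kg_k^{j'})$ is holomorphic in $k$, and is $e^{k^2}$ times
a function of polynomial growth. We may therefore move its contour separately:
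\begin{equation}\label{eq:blocks}
\cG(V)=\frac1{\pi i}\sum_{j,j'}\int_{(j+j')/2+\Gamma}(g_k^j,\sR_kg_k^{j'})\dd k .
\end{equation}
Write $m=|j-j'|$. On this contour,
$\frac12\re[(k-j)^2+(k-j')^2]=-\frac34\tau^2+\frac14m^2$. Thus \eqref{eq:g} yields
\begin{equation}\label{eq:gg}
\|g_k^j\|\,\|g_k^{j'}\|\le C\sqrt{\M_j\M_{j'}}\,
\exp\big(-\tfrac34\tau^2+\tfrac14m^2+C|\tau|+Cm\big).
\end{equation}
Since $\sigma\ge m/2$, Lemma~\ref{L:decay} contributes the factor
$Ce^{-\frac38m(m-1)}$. Hence
\begin{equation}\label{eq:block}
|(g_k^j,\sR_kg_k^{j'})|\le C\sqrt{\M_j\M_{j'}}\,e^{-c\tau^2-cm^2},
\end{equation}
and summation proves the first assertion.

The sum $\sum_l\cG(V_l)$ is given by \eqref{eq:blocks} with $\sR_k$ replaced by
$\sR_k'=(I-\sS_k')^{-1}$, where $\sS_k'=\sum_l\chi_{C_l}\sS_k\chi_{C_l}$. This
operator is the direct sum over the cells of the operators belonging to the $V_l$.
So it also satisfies Lemma~\ref{L:decay} and \eqref{eq:block}. We claim that, on
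the contour in \eqref{eq:blocks},
\begin{equation}\label{eq:diff}
\frac1\eta\int_0^\eta\|(\sR_k-\sR_k')g_k^{j'}\|\dd t\le CK^{-1/8}\|g_k^{j'}\| .
\end{equation}
We have $\sR_k-\sR_k'=\sR_k'(\sS_k-\sS_k')\sR_k$. It therefore suffices to estimate
$(\sS_k-\sS_k')X$ for the field $X=\sR_kg_k^{j'}$, which is independent of $t$.

Suppose first that $\sigma\ge K/4$. Let $O_t$ be the set where $\rho$ is within
$K^{-3/4}$ of a cutting depth. The average of $\|\chi_{O_t}X\|^2$ over $t$ is at
most $2K^{-1/4}\|X\|^2$. For $l\ne l'$, the distance from $C_l$ to
$C_{l'}\setminus O_t$ is at least $K^{-3/4}+(|l-l'|-1)\eta$. By
Lemma~\ref{L:decay} and Schur's test,
\[
\|(\sS_k-\sS_k')(1-\chi_{O_t})\|\le Ce^{-cK^{1/4}} ,
\]
which gives \eqref{eq:diff}. If $\sigma<K/4$, then $j'<K/2$. In this case
Lemma~\ref{L:decay} gives
\[
\|\chi_{[\rho>3K/4]}X\|\le Ce^{-cK}\|g_k^{j'}\|,\qquad
\|(\sS_k-\sS_k')\chi_{[\rho\le3K/4]}\|\le Ce^{-cK},
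\]
and \eqref{eq:diff} follows again.

By \eqref{eq:gg}--\eqref{eq:diff}, the average in the statement is at most
\[
C\M(V)\sum_{m\ge0}\min\{e^{-cm^2},K^{-1/8}e^{Cm^2}\}=\omega(K)\M(V).\qedhere
\]
\end{proof}

\begin{lem}\label{L:thin}
Let $k_1\ge K$, and let $V$ vanish outside $[|\rho-k_1|\le K^{-1/2}]$. Then
\begin{equation}\label{eq:thin}
\big|\cG(V)-\pi^{-1/2}e^{k_1^2}k_1^{-2n-3}Y_V(k_1)\big|\le\omega(K)\M(V).
\end{equation}
For large $K$ we also have $\cG(V)\ge c\M(V)-C\M^\sharp(V)$, with $c$ and $C$
independent of $K$.
\end{lem}

\begin{proof}
Write $k=k_1+z$ with $z\in\Gamma$. By \eqref{eq:g}, the integrand in
\eqref{eq:contour} is bounded by $Ce^{-c|z|^2}\M(V)$. For bounded $z$,
Lemma~\ref{L:pure}(c) gives
\[
g_k=-\sqrt{VW}\,e^{z^2/2}(b+o(1))\qquad\text{uniformly as }K\to+\infty,
\]
and Cauchy's estimate gives $\|\sR_k-\sR_{k_1}\|\le C|z|/k_1$. Since
$\int_\Gamma e^{z^2}\dd z=i\sqrt\pi$, we obtain \eqref{eq:thin}. The main term
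there is $\pi^{-1/2}(g_{k_1},\sR_{k_1}g_{k_1})\ge\pi^{-1/2}\|g_{k_1}\|^2$. The last
assertion follows because $|b|\ge c$ where $\rho$ is large and $h\rho\le\delta_1$.
\end{proof}

\subsection{The cell next to the boundary}
\begin{lem}\label{L:bdry}
For every $K_1>0$ there is $c_1>0$ with the following property. For every fixed
$K_2$, uniformly over the designs $V$ that vanish outside $[\rho\le K_2]$,
\[
\cG(V)\ge c_1\int_{[\rho<K_1]}V\dd x-o(1)\int_{\Omega_h}V\dd x
\qquad\text{as }h\to0 .
\]
\end{lem}

\begin{proof}
Let $H=h^{-1/2}$. Normal coordinates identify $[\rho<H]$ with the cylinder
$\mathcal C=\partial\Omega_h\times(0,H)$. We give $\mathcal C$ the product metric,
the Dirichlet condition at $\rho=0$ and the Neumann condition at $\rho=H$. Let
$\cG^{\mathcal C}(V)$ be the corresponding functional.

We first compare the two geometries. Formulas \eqref{eq:contour}, \eqref{eq:Y} and
\eqref{eq:agmon} hold on $\mathcal C$, where $v_k=\cosh(k(H-\rho))/\cosh(kH)$. In
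both geometries $|Y_V(k)|\le C|k|^2\int V$, so it suffices to consider bounded $k$
on $1+\Gamma$. For such $k$, the two fields $\nabla v_k$ differ by $o(1)$
uniformly on $[\rho\le K_2]$, by Lemma~\ref{L:pure}(b). Next let $X$ be supported
in $[\rho\le K_2]$, solve $(k^2+L_a)\phi=\nabla^*X$ in $\Omega_h$, and cut $\phi$
off between the depths $H/2$ and $H$. The two metrics agree up to a factor
$1+O(h^{1/2})$. By \eqref{eq:agmon}, the truncated function solves the same
equation on $\mathcal C$, up to an error $O(h^{1/2}+e^{-cH})\|X\|$ in the dual of
the energy space. By coercivity, the two operators $\sR_k$ differ by $o(1)$ in
norm on $[\rho\le K_2]$. Hence $|\cG(V)-\cG^{\mathcal C}(V)|\le o(1)\int V$.

We now work on $\mathcal C$. For $0<r<H$ we have
$\cos(r\sqrt{L_1})1=\chi_{[\rho>r]}$. By the finite speed of propagation,
\[
y(r):=\cos(r\sqrt{L_a})1-\chi_{[\rho>r]}
\]
vanishes on $[\rho>r]$. Therefore
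\[
D(r):=\|\cos(r\sqrt{L_a})1\|^2-\|\cos(r\sqrt{L_1})1\|^2=\|y(r)\|^2 .
\]
The proof of Lemma~\ref{L:ball} applies with $w\equiv1$ and
$F=\cos(r\sqrt\lambda)$, the Neumann end playing the role of the center. The
one-dimensional function $z$ converges to $\operatorname{erfc}(r/(2\sqrt t))$ as
$H\to+\infty$, locally in $C^1$ for $r\ge0$ and $t>0$. Consequently
\begin{equation}\label{eq:GD}
\cG^{\mathcal C}(V)\ge c\int_0^{K_1+1}D(r)\dd r ,
\end{equation}
where the constants in the rest of this proof may depend on $K_1$, but not on $K_2$.

It remains to recover $V$ from $D$. For $r'\le r$, the formula
$\cos A\cos B=\cos^2\frac{A+B}2+\cos^2\frac{A-B}2-1$ and the support of $y(r')$
give an identity of Blagoveshchenskii type (cf.~\cite{B07}):
\[
(y(r),\chi_{[\rho>r']})
=D\Big(\frac{r+r'}2\Big)+D\Big(\frac{r-r'}2\Big)-(y(r),y(r')).
\]
For $r'>r$ the left-hand side is zero. Thus
\begin{equation}\label{eq:blago}
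\int_0^{K_1+1}\!\!\int_0^{K_1+1}|(y(r),\chi_{[\rho>r']})|\dd r\dd r'
\le C\int_0^{K_1+1}D(r)\dd r .
\end{equation}
Choose an even $\zeta\in C_c^\infty(-K_1-1,K_1+1)$ equal to $1$ on $[-K_1,K_1]$.
For $j=0,2$ set
\[
\varphi_j=\int_0^\infty\zeta^{(j)}(r)\chi_{[\rho>r]}\dd r,\qquad
y_j=\int_0^\infty\zeta^{(j)}(r)y(r)\dd r .
\]
Two integrations by parts in $r$ show that $L_1\varphi_0=-\varphi_2$ and
$L_a(\varphi_0+y_0)=-(\varphi_2+y_2)$. Test these equations with $\varphi_0$ and
$\varphi_0-y_0$, respectively, and subtract. Since
$|\nabla\varphi_0|=|\zeta(\rho)|$, we get
\[
\int_{\mathcal C}V\zeta(\rho)^2+\int_{\mathcal C}a|\nabla y_0|^2
=(y_2,\varphi_0)-(y_0,\varphi_2)-(y_0,y_2)\le C\int_0^{K_1+1}D(r)\dd r
\]
by \eqref{eq:blago}. Together with \eqref{eq:GD}, this proves the lemma.
\end{proof}

\subsection{Conclusion}
We show that, for all small $h$ and all designs,
\begin{equation}\label{eq:coercive}
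c\M(V)-C\M^\sharp(V)\le\cG(V)\le C\M(V).
\end{equation}
The upper bound is contained in Lemma~\ref{L:add}. For the lower bound, first apply
Lemmas~\ref{L:add} and \ref{L:thin} with a fixed large $K$, and use
$\cG(V_0)\ge-C\M(V_0)$. With $K_1=K+1$, this gives
\[
\cG(V)\ge c\M(V)-C\M(V\chi_{[\rho<K_1]})-C\M^\sharp(V).
\]
Apply the two lemmas again with an arbitrary $K'\ge K_1$, and now estimate the
first cell by Lemma~\ref{L:bdry}. On bounded ranges of $\rho$, the weight $W$ is
bounded above and below. Hence
\[
\cG(V)\ge c_2\M(V\chi_{[\rho<K_1]})-(\omega(K')+o(1))\M(V)-C\M^\sharp(V),
\]
where $c_2>0$ is independent of $K'$. Add $C/c_2$ times this inequality to the
previous one. Choosing $K'$ large and then $h$ small, we obtain
\eqref{eq:coercive}.

In the situation of (ii) we have $\M^\sharp(V)=0$. Thus $\cG(tV)$ is comparable to
$t\M(V)>0$, uniformly for $t\in(0,1]$. Taking $t=1$ and $t\to0$ for both values of
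$n$, and using \eqref{eq:scale}, we obtain (ii).

\section{Proof of (iii) in Theorem \ref{T:main}}\label{S:4}
\subsection{Reduction to an elliptic problem}
Fix $\delta_1\in(\delta,d_*)$. On $\Omega_h$ we introduce
\[
k_0=\frac\delta h,\quad\xi=k_0(\rho-k_0),\quad
\mathrm d\mu_h=k_0h^{N-1}\dd x,\quad\nabla_h=\frac1{k_0}\nabla,\quad
G_h=e^{k_0^2}\nabla_hv_{k_0}.
\]
Lebesgue measure on $\Omega$ corresponds to $(\beta T/\delta)\mu_h$. Let
$\overline\cG$, $\overline\M$ and $\overline\M{}^\sharp$ denote $\cG$, $\M$ and
$\M^\sharp$ divided by $\pi^{-1/2}k_0^{-2n-2}h^{1-N}e^{-k_0^2}$. Then
\eqref{eq:scale} becomes
\begin{equation}\label{eq:comb}
\frac{\E_T(\theta)-\E_T(1)}{\mathcal A(T)}
=(1-s_T)\overline\cG_1(V)+s_T\overline\cG_2(V),\qquad
s_T=\frac{\beta fT^2}{u_0\delta^2+\beta fT^2}.
\end{equation}
By \eqref{eq:max}, the same normalization turns the main term of \eqref{eq:thin},
for $k_1=k_0$, into
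\[
\overline Y(V)=\max_{\phi\in H^1_0(\Omega_h)}\int
\big(V|G_h+\nabla_h\phi|^2-|\nabla_h\phi|^2-\phi^2\big)\dd\mu_h .
\]
This functional is convex and nondecreasing in $V$. Furthermore,
\begin{equation}\label{eq:Mbar}
\overline\M(V)=\sqrt\pi\int V\Big(\frac{k_0}{1+\rho}\Big)^{2n+1}
Z^2e^{k_0^2-\rho^2}\dd\mu_h\ge c\int_{[\xi<0]}Ve^{|\xi|}\dd\mu_h .
\end{equation}
For each fixed $\eta>0$, the region $[\rho>k_0+\eta]$ contributes at most
$Ch^{-C}e^{-2\eta k_0}=o(1)$ to $\overline\M(V)$. In particular,
$\overline\M{}^\sharp(V)=o(1)$. On $[|\rho-k_0|\le1]$, the weight in the first
integral of \eqref{eq:Mbar} is comparable to $|G_h|^2$, by Lemma~\ref{L:pure}(c).

\begin{lem}\label{L:reduce}
Let $V_h$ be designs with $\overline\M(V_h)=O(1)$ as $h\to0$. Then
\[
\overline\cG(V_h)\ge\overline Y(V_h\chi_{[|\xi|<\Lambda]})-o(1)
\qquad\text{for every }\Lambda>0 .
\]
If also $\overline\M(V_h\chi_{[\rho<k_0-\eta]})\to0$ for every $\eta>0$, then
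$\overline\cG(V_h)\le\overline Y(V_h)+o(1)$.
\end{lem}

\begin{proof}
Fix $K$ and let $\eta=K^{-1/2}$. For half of the shifts $t$ in Lemma~\ref{L:add},
the depth $k_0$ is at distance at least $\eta/4$ from all cuts. Choose such a shift
with additivity error at most $2\omega(K)\M(V_h)$. Let $V_*$ be the part of $V_h$
in the cell containing the depth $k_0$. Lemma~\ref{L:thin} gives
$|\overline\cG(V_*)-\overline Y(V_*)|\le C\omega(K)$, and
$V_h\chi_{[|\xi|<\Lambda]}\le V_*\le V_h$ for small $h$. By \eqref{eq:coercive},
the other cells together contribute at least $-C\overline\M{}^\sharp(V_h)=o(1)$,
and at most $C\overline\M(V_h\chi_{[|\rho-k_0|\ge\eta/4]})$. Let $h\to0$ and then
$K\to+\infty$.
\end{proof}

\subsection{Geometry of the layer}
We recall three standard facts about a smooth domain (see \cite{CM07}). The
function $\cut$ is continuous. The point $y+\cut(y)\nu(y)$ is a focal point or has
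a second nearest boundary point. Finally,
\[
|[d<t]|=\int_{\partial\Omega}\int_0^{\min\{t,\cut(y)\}}
\prod_i(1-r\varkappa_i(y))\dd r\dd S(y).
\]
In particular, $S$ is open and nonempty, and $\J>0$ on $S$.

The set $E=\{\cut=\delta,\ \J>0\}$ is null. Otherwise, let $y$ be a density point
of $E$ belonging to $E$, and let $y'$ be a second nearest point of
$x=y+\delta\nu(y)$. The points $\tilde y+\delta\nu(\tilde y)$ with $\tilde y\in E$
avoid the open ball $B_\delta(y')$. They approach $x$ from every direction of
$\nu(y)^\perp$, because $\J(y)>0$. This forces $x-y'=-\delta\nu(y)$. So $x$ is
critical, contrary to \eqref{eq:hyp}. It follows that $t\mapsto|[d<t]|$ has the
derivative $P$ at $\delta$, and hence
\begin{equation}\label{eq:mass}
\mu_h([|\xi|<\Lambda])\to2\Lambda P .
\end{equation}

A \emph{box} is a set $S'\times(-\Lambda,\Lambda)$ with $S'\subset S$ compact. For
small $h$ we regard it as a subset of $\Omega_h$, through the coordinates $(y,\xi)$
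in \eqref{eq:profile}. Put $\mathrm d\mu=\J\dd S\dd\xi$ and $v_*=\J^{-1/2}e^{-\xi}$
on $S\times\R$. Uniformly on each box,
\begin{equation}\label{eq:box}
\mathrm d\mu_h=(1+o(1))\dd\mu,\qquad G_h\to(\partial_\xi v_*)\nu,\qquad
\nabla_h\phi\to(\partial_\xi\phi)\nu
\end{equation}
for $\phi\in C^1_c(S\times\R)$. The second limit follows from
Lemma~\ref{L:pure}(c) and (d). By \eqref{eq:mass}, large boxes carry almost all the
$\mu_h$-measure of $[|\xi|<\Lambda]$.

We also need the decay estimate
\begin{equation}\label{eq:SV}
\int_{[\xi>\Lambda]}|G_h|^2\dd\mu_h\le Ce^{-2\Lambda}\qquad(\Lambda\ge0).
\end{equation}
To prove it, write $v=v_{k_0}$ and $\mathfrak e=|\nabla v|^2+k_0^2v^2$. Test the
equation of $v$ with $(e^{2k_0\min\{\rho,t\}}-1)v$ and use
$2k_0|v\nabla v|\le\mathfrak e$. This gives
\[
e^{2k_0t}\int_{[\rho>t]}\mathfrak e\le\int_{\Omega_h}\mathfrak e
\le\int_{\partial\Omega_h}|\nabla v|\dd S\le Ck_0h^{1-N}.
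\]
The choice $t=k_0+\Lambda/k_0$ yields \eqref{eq:SV}.

\subsection{The limit problem}
For functions with $\phi,\partial_\xi\phi\in L^2(\mu)$, define
\[
\mathcal L(V,\phi)=\int_{S\times\R}
\big(V(\partial_\xi v_*+\partial_\xi\phi)^2-(\partial_\xi\phi)^2-\phi^2\big)\dd\mu .
\]
As for the optimal cooling fin of Schmidt and Duffin \cite{D59}, we look for a
state that is linear where the materials mix. Let
\[
U(\zeta)=
\begin{cases}
c_-e^{-\zeta}+c_+e^{\zeta},&\zeta\le-p,\\
-\zeta,&-p<\zeta<-q,\\
qe^{-(\zeta+q)/q},&\zeta\ge-q,
\end{cases}
\qquad c_-=\frac{p+1}2e^{-p},\quad c_+=\frac{p-1}2e^{p},
\]
and let $\mathsf V=(1-q^2)(1-\vartheta)$. On $(-p,-q)$ we have
$1-\mathsf V=(\zeta^2+q^2)/2$. Thus $U\in C^1(\R)$ solves
$((1-\mathsf V)U')'=U$, and
\begin{equation}\label{eq:bathtub}
|U'|>1\text{ for }\zeta<-p,\qquad|U'|=1\text{ on }[-p,-q],\qquad
|U'|<1\text{ for }\zeta>-q .
\end{equation}
The function $\Phi=U-c_-e^{-\zeta}$ belongs to $H^1(\R)$ and solves
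$\Phi-\Phi''=-(\mathsf VU')'$. Testing with $\Phi$ and with $e^{-\zeta}$, we get
\[
\int_\R(\mathsf VU'^2-\Phi'^2-\Phi^2)\dd\zeta
=-c_-\int_\R\mathsf VU'e^{-\zeta}\dd\zeta=2c_-c_+ .
\]
Put $\lambda=c_-^{-1}e^{-\ell_0}\overline\J{}^{-1/2}$. The definition of $\ell$
says that $v_*=\lambda c_-e^{-(\xi-\ell)}$. Set $V^*=\mathsf V(\xi-\ell)$ and
$\phi^*=\lambda\Phi(\xi-\ell)$, so that $v_*+\phi^*=\lambda U(\xi-\ell)$. By
concavity in $\phi$,
\begin{equation}\label{eq:Ystar}
\max_\phi\mathcal L(V^*,\phi)=\mathcal L(V^*,\phi^*)=2c_-c_+\lambda^2P=Y^* .
\end{equation}
Direct integration gives $\int_\R(\vartheta-\chi_{(-\infty,0)})=-\ell_0$. Since
$\int_S\ell\J\dd S=\ell_0P$, we also have
\begin{equation}\label{eq:volume}
\int_{S\times\R}\big(\vartheta(\xi-\ell-t)-\chi_{[\xi<0]}\big)\dd\mu=tP
\qquad(t\in\R).
\end{equation}
The integral converges absolutely because $\J\log\J$ is bounded.

\subsection{The upper bound}
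Let the boxes $B_h=S_h\times(-\Lambda_h,\Lambda_h)$ exhaust $S\times\R$ as $h\to0$.
We take the exhaustion so slow that $\Lambda_h=o(k_0)$ and the first two relations
in \eqref{eq:box} hold on $B_h$ with uniformly small relative errors. By
\eqref{eq:mass} and \eqref{eq:SV},
\begin{equation}\label{eq:outside}
\int_{[\xi>0]\setminus B_h}\min\{1,|G_h|^2\}\dd\mu_h\to0 .
\end{equation}
Define a density on $\Omega_h$ by
\[
\theta_h=
\begin{cases}
\vartheta(\xi-\ell(y)-t_h)&\text{in }B_h,\\
0&\text{in }[\xi>0,\ |G_h|\le1]\setminus B_h,\\
1&\text{elsewhere.}
\end{cases}
\]
By \eqref{eq:volume} and \eqref{eq:outside},
$\int(\theta_h-\chi_{[\xi<0]})\dd\mu_h=t_hP+o(1)$ uniformly for $|t_h|\le1$. By
continuity we can choose $t_h\to0$ so that the volume constraint holds exactly.
For $V_h=(1-q^2)(1-\theta_h)$ we then have $V_h\to V^*$ uniformly on boxes, and
\begin{equation}\label{eq:strong}
\int V_h|G_h|^2\dd\mu_h\to\int V^*(\partial_\xi v_*)^2\dd\mu<+\infty .
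\end{equation}
In particular, $\overline\M(V_h)=O(1)$. If $\phi_h$ is the maximizer for
$\overline Y(V_h)$, then
\[
\overline Y(V_h)=\int\big(V_h|G_h|^2+2V_hG_h\cdot\nabla_h\phi_h
-(1-V_h)|\nabla_h\phi_h|^2-\phi_h^2\big)\dd\mu_h\ge0 .
\]
Hence $\phi_h$ and $\nabla_h\phi_h$ are bounded in $L^2(\mu_h)$. Along a
subsequence, $\phi_h$ and $\partial_\xi\phi_h=\nu\cdot\nabla_h\phi_h$ converge
weakly on boxes to some $\phi$ and $\partial_\xi\phi$ in $L^2(\mu)$. The first two
terms pass to the limit by \eqref{eq:box} and \eqref{eq:strong}, and the last two
are weakly upper semicontinuous. So \eqref{eq:Ystar} gives
$\limsup\overline Y(V_h)\le Y^*$.

To obtain two-material designs, fix $h$ and apply (H) with a unit field $e$
orthogonal to $\nabla v_{k_0}^{V_h}$. The resulting laminate has the same state at
$k=k_0$ as the density $\theta_h$. Thus there are characteristic functions of the
correct volume that converge weakly-$\ast$ to $\theta_h$, and along which
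$\overline Y$ converges to $\overline Y(V_h)$. Since $\overline\M$ is weakly-$\ast$
continuous, one of them has a design $V_h'$ such that, for both $n=1$ and $n=2$,
\[
\overline Y(V_h')\le\overline Y(V_h)+h,\qquad\overline\M(V_h')=O(1),\qquad
\overline\M(V_h'\chi_{[\xi<-\Lambda_h]})\le h .
\]
Lemma~\ref{L:reduce} and \eqref{eq:comb} now show that the upper limit in
\eqref{eq:value} is at most $Y^*$.

\subsection{The lower bound and the profile}
Let $\theta_T\in\Theta$, with designs $V_h$. Suppose that the quotient in
\eqref{eq:comb} tends to $Y_0<+\infty$ along a sequence $T\to0$. By
\eqref{eq:coercive}, both $\overline\cG_1(V_h)$ and $\overline\cG_2(V_h)$ are at
least $-o(1)$. Take $n=1$ if $u_0>0$, in which case $s_T\to0$. Take $n=2$ if
$u_0=0$, in which case $s_T=1$. Then $\limsup\overline\cG(V_h)\le Y_0$. By
\eqref{eq:coercive} and \eqref{eq:Mbar},
\begin{equation}\label{eq:tight}
\overline\M(V_h)\le C,\qquad\int_{[\xi<0]}V_he^{|\xi|}\dd\mu_h\le C .
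\end{equation}
The volume constraint reads
\begin{equation}\label{eq:balance}
\int_{[d>\delta]}\theta_T\dd x=\int_{[d<\delta]}(1-\theta_T)\dd x .
\end{equation}
By \eqref{eq:tight}, the right-hand side is $O(T)$. This proves \eqref{eq:L1}.

Pass to a subsequence such that $V_h\to\widetilde V$ weakly-$\ast$ on every box.
Divide \eqref{eq:balance} by $\beta T/\delta$. The right-hand side then converges
to the corresponding integral over $S\times\R$, by \eqref{eq:tight} and
\eqref{eq:mass}. The left-hand side is lower semicontinuous. Together with
\eqref{eq:volume}, this gives
\begin{equation}\label{eq:limitvol}
\widetilde V-V^*\in L^1(\mu),\qquad\int(\widetilde V-V^*)\dd\mu\ge0 .
\end{equation}
Insert $\phi\in C_c^1(S\times\R)$ into the definition of $\overline Y$, and apply
Lemma~\ref{L:reduce} and \eqref{eq:box} on larger and larger boxes. This yields
$\mathcal L(\widetilde V,\phi)\le Y_0$. The case $\phi=0$ shows that
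$\widetilde V(\partial_\xi v_*)^2$ is integrable. By density, the inequality
extends to all $\phi$ with $\phi,\partial_\xi\phi\in L^2(\mu)$. Therefore
\[
Y_0\ge\mathcal L(\widetilde V,\phi^*)
=Y^*+\lambda^2\int(\widetilde V-V^*)\big(U'(\xi-\ell)^2-1\big)\dd\mu
+\lambda^2\int(\widetilde V-V^*)\dd\mu .
\]
The first integrand is nonnegative by \eqref{eq:bathtub}, since
$0\le\widetilde V\le1-q^2$. The second integral is nonnegative by
\eqref{eq:limitvol}. Hence $Y_0\ge Y^*$. Since $\mathcal{CD}\subset\Theta$, this
proves \eqref{eq:value} for both classes.

Suppose finally that $Y_0=Y^*$. Then $\widetilde V=V^*$ a.e.~where
$\xi-\ell\notin[-p,-q]$, by the strict inequalities in \eqref{eq:bathtub}.
Moreover, $\phi^*$ maximizes both $\mathcal L(\widetilde V,\cdot)$ and
$\mathcal L(V^*,\cdot)$. Subtracting the two Euler--Lagrange equations gives
\[
\partial_\xi\big[(\widetilde V-V^*)\,U'(\xi-\ell)\big]=0 .
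\]
The bracket vanishes for large $\xi$, and $U'$ has no zeros. Thus
$\widetilde V=V^*$. The limit does not depend on the subsequence, so
\eqref{eq:profile} holds. The proof of Theorem~\ref{T:main} is complete.

\section{An example}\label{S:5}
Let $\Omega$ be the ball of radius $R$. Then $\delta=R(1-(1-\gamma)^{1/N})$,
$\ell\equiv\ell_0$ and $P/\overline\J=|\partial\Omega|$. The arguments of
Section~\ref{S:4} also apply to the plain coating, whose design is
$(1-q^2)\chi_{[\xi>0]}$. Its limit state is proportional to
$e^{-\xi}+\frac{1-q}{1+q}e^\xi$ for $\xi<0$. Hence
\[
\frac{\E_T(\chi_{[d<\delta]})-\E_T(1)}{2|\partial\Omega|\mathcal A(T)}
\to\frac{1-q}{1+q},\qquad
\frac{\inf_{\mathcal{CD}}\E_T-\E_T(1)}{2|\partial\Omega|\mathcal A(T)}
\to\frac{p-1}{p+1}e^{2(p-\ell_0)} .
\]
For the values $\alpha=1$ and $\beta=10$ used in \cite{MO}, these limits are about
$0.52$ and $0.37$. The mixing layer has volume $O(T)$, yet it removes about $29\%$
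of the excess energy of the plain coating.

\appendix
\section{The state variable of the pure conductor}
For $x\in\Omega_h$ and $y\in\partial\Omega_h$, write $r=|x-y|$,
$\mathbf e=(x-y)/r$ and $\rho=\rho(x)$. Define
\begin{equation}\label{eq:Zb}
Z(x)=\int_{\partial\Omega_h}
\frac{e^{-(1+\rho)(r-\rho)}}{(2\pi)^{(N-1)/2}}\dd S(y),\qquad
b(x)=\frac1{Z(x)}\int_{\partial\Omega_h}
\frac{e^{-(1+\rho)(r-\rho)}}{(2\pi)^{(N-1)/2}}\,\mathbf e\dd S(y).
\end{equation}

\begin{lem}\label{L:pure}
Let $\partial\Omega$ be smooth and $\delta_1<d_*$. For small $h$ and
$k=\sigma+i\tau\in\Sigma$, the following hold uniformly\/{\rm:}
\begin{itemize}
\item[\rm(a)] $c\le Z\le C(1+\rho)^{N-1}$, $|\nabla v_k|\le C|k|$ and
$|\nabla v_k|\le C(1+\rho)Ze^{-\sigma\rho+C|k-\rho|}$.
\item[\rm(b)] If $k$ and $\rho$ stay bounded and $h\to0$, then
$\nabla v_k=-ke^{-k\rho}\nabla\rho+o(1)$.
\item[\rm(c)] If $k-\rho$ stays bounded and $\rho\to+\infty$, then
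$\nabla v_k=-\rho Ze^{-k\rho}(b+o(1))$. Moreover, $|b|\ge c$ if $\rho$ is large and
$h\rho\le\delta_1$.
\item[\rm(d)] Let $hx=y+t\nu(y)$ with $y$ in a compact subset of $S$. If $h\to0$
and $t\to\delta$, then $Z(x)-\J(y)^{-1/2}\to0$ and $b(x)-\nu(y)\to0$.
\end{itemize}
\end{lem}

\begin{proof}
A ball of radius $t$ meets $\partial\Omega_h$ in a set of area at most $Ct^{N-1}$,
and $|(y-y')\cdot\nu(y')|\le Ch|y-y'|^2$ for $y,y'\in\partial\Omega_h$. Let $y_0$
be a nearest boundary point of $x$. Then $h\rho\le C$ and
\begin{equation}\label{eq:geom}
\big|r^2-\rho^2-|y-y_0|^2\big|\le Ch\rho|y-y_0|^2,\qquad
|\mathbf e\cdot\nu(y)|\le\rho/r+Chr .
\end{equation}
For $\sigma\ge1$ and $t\in[0,1]$, summation over shells of width one gives
\begin{equation}\label{eq:tail}
\int_{[r\ge\rho+t]}e^{-\sigma(r-\rho)}\dd S\le C(1+\rho)^{N-1}e^{-\sigma t}.
\end{equation}
The upper bound for $Z$ is the case $t=0$. For the lower bound, note that
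$(1+\rho)(r-\rho)\le C$ when $|y-y_0|\le1$, by \eqref{eq:geom}.

We represent $v_k$ as a double layer potential:
\[
v_k(x)=\int_{\partial\Omega_h}\Pi_k(r)\,(\mathbf e\cdot\nu(y))\,\varphi_k(y)\dd S(y),
\qquad\Pi_k(r)=\frac{2k^{N/2}K_{N/2}(kr)}{(2\pi)^{N/2}r^{N/2-1}} .
\]
Here $K_{N/2}$ is the modified Bessel function, and
$|\Pi_k(r)|\le Cr^{1-N}e^{-\sigma r/2}$. By the jump relation, the boundary
condition is $\varphi_k+\mathcal K\varphi_k=1$, where $\mathcal K$ is the same
integral operator with $x\in\partial\Omega_h$. By \eqref{eq:geom}, its norm on
$C(\partial\Omega_h)$ is $O(h)$. Hence $\varphi_k=1+O(h)$, and \eqref{eq:geom} also
gives $|v_k|\le C$. Schauder estimates on the scale $1/|k|$ yield
$|\nabla v_k|\le C|k|$, which proves (a) for $\rho\le1$. They also give (b) by
compactness, because $e^{-k\rho}$ is the only bounded solution in a half-space with
boundary value $1$.

For $\rho\ge1$, the asymptotics of $K_{N/2}$ and its derivative give
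\begin{equation}\label{eq:gradv}
\nabla v_k(x)=-k\int_{\partial\Omega_h}\Big(\frac k{2\pi r}\Big)^{(N-1)/2}e^{-kr}
\Big[(\mathbf e\cdot\nu)\mathbf e+O\Big(\frac1{|k|r}\Big)\Big]\varphi_k\dd S .
\end{equation}
Splitting at $r=\rho+1$ and using \eqref{eq:tail}, we find
\[
\int_{\partial\Omega_h}e^{-\sigma(r-\rho)}\dd S
\le Ce^{|\sigma-\rho|}Z+C(1+\rho)^{N-1}e^{-\sigma}\le Ce^{|\sigma-\rho|}Z .
\]
Since $|k|/\rho\le1+|k-\rho|$, this completes the proof of (a).

In the situation of (c), \eqref{eq:tail} allows us to restrict the integrals in
\eqref{eq:Zb} and \eqref{eq:gradv} to $r\le\rho+\rho^{-1/2}$. On this set
$k/r\to1$ and $e^{-k(r-\rho)}=(1+o(1))e^{-(1+\rho)(r-\rho)}$. Also
$\varphi_k\to1$, because $h\le C/\rho$. The exterior tangent ball of radius $c\rho$
at $y$ is disjoint from $B_\rho(x)$. Hence
$r^2+2c\rho r\,\mathbf e\cdot\nu\ge(1+2c)\rho^2$, so that $\mathbf e\cdot\nu\to1$.
The expansion in (c) follows.

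Suppose that $b\to0$ along a sequence with $\rho\to+\infty$ and
$h\rho\le\delta_1$. We may assume that $hx\to x_0$. If $x_0\in\partial\Omega$,
then $h\rho\to0$. In this case \eqref{eq:geom} gives $|y-y_0|=o(\rho)$ on the set
above, so $|b|\to1$. If $x_0\in\Omega$, then the points $hy$ from that set
accumulate only at nearest boundary points of $x_0$. In this case $b\to0$ implies
that $x_0$ is critical, although $d(x_0)\le\delta_1<d_*$. Both cases are
contradictory, and (c) is proved.

In (d), the point $y$ is the unique minimizer of $|hx-\cdot|$ on $\partial\Omega$.
The Hessian there has the positive eigenvalues $(1-t\varkappa_i(y))/t$. Laplace's
method applied to \eqref{eq:Zb} gives both limits.
\end{proof}

\end{document}
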